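# Scalar functionals of the P–P plot and the necessity of absolute continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an iid sample of pairs whose P–P curve is not absolutely continuous, we construct a fixed open set over which the integral of the P–P process has no limit in distribution. The local minimax risk for estimating the corresponding partial area also oscillates with the sample size. For vector observations we give a necessary and sufficient condition for all placement statistics with Lipschitz scores to converge at rate $\sqrt n$. In particular, when the margins are continuous, all bivariate rank statistics with Lipschitz scores converge in this sense if and only if the singular part of the copula $C$ is carried by the points $(u,u)$ with $C(u,u)=u$ and the points $(u,1-u)$ with $C(u,1-u)=0$.

## 1. Main results and discussion

Let $\{(X_i,Y_i)\}_{i\ge1}$ be iid copies of a pair $(X,Y)$ of real random variables with arbitrary joint law $P$. Write $F$ for the cdf of $X$, $Q$ for the left-continuous quantile function of $Y$, and $F_n,Q_n$ for their empirical counterparts. The P–P curve and P–P plot are $R=F\circ Q$ and $R_n=F_n\circ Q_n$, extended to $0$ and $1$ by continuity. For a Borel set $A\subseteq(0,1)$ we call $\int_AR$ a partial area, and put
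$$
S_n(A)=\sqrt n\int_A(R_n-R)\,du,\qquad 
\operatorname{osc}(A)=\limsup_n\operatorname{Var}S_n(A)-\liminf_n\operatorname{Var}S_n(A).
$$
Let $\lambda$ be Lebesgue measure. Split the Lebesgue–Stieltjes measure of $R$ on $(0,1)$ into its absolutely continuous part $\mu_a$ and singular part $\mu_s$, and set $R_a(u)=\mu_a(0,u]$ and $R_s(u)=\mu_s(0,u]$. With $U$ uniform on $(0,1)$, let
$$\tau^2=\operatorname{Var}R_s(U).$$
Then $\tau=0$ exactly when $R$ is absolutely continuous.

To cover estimators other than the P–P plot we use local minimax risk. For a function $\ell$ of $(X,Y)$ with $\mathbb E\ell=0$ and $|\ell|\le M<\sqrt n$, let $dP_{n,\ell}=(1+n^{-1/2}\ell)\,dP$. For a real parameter $\theta$, put
$$
r_n(M)=\inf_{\hat\theta}\ \sup_{|\ell|\le M}\ n\,\mathbb E_{P_{n,\ell}}\big(\hat\theta-\theta(P_{n,\ell})\big)^2,
$$
where $\hat\theta$ ranges over all estimators based on $n$ pairs. We call $s^2$ the *efficient variance along* an infinite set $\mathcal N\subseteq\mathbb N$ if both of the following hold as $n\to\infty$ in $\mathcal N$:

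- The error of the plug-in estimator, multiplied by $\sqrt n$, converges in distribution to $N(0,s^2)$.
- Both $\liminf_n r_n(M)$ and $\limsup_n r_n(M)$ tend to $s^2$ as $M\to\infty$.

**Theorem 1.** *Suppose that $R$ is not absolutely continuous.*

*(a) For every $\epsilon>0$ and every infinite $\mathcal N\subseteq\mathbb N$ there is an open set $A$ with $\lambda(A)\le\epsilon$ whose partial area has efficient variance at most $\epsilon$ along one subsequence of $\mathcal N$ and at least $\tau^2-\epsilon$ along another.*

*(b) The constant is optimal for small sets: $\lim_{\delta\downarrow0}\sup_{\lambda(A)\le\delta}\operatorname{osc}(A)=\tau^2$. If $X$ and $Y$ are independent, then also*
$$\sup_A\operatorname{osc}(A)=\operatorname{Var}R(U)-\operatorname{Var}R_a(U).$$

Beare and Kaji (2026a) proved that $\sqrt n(R_n-R)$ converges in distribution in $L^1[0,1]$ if and only if $R$ is absolutely continuous. They point to integral statistics as a use for this convergence, and one might hope that such statistics need less. Indeed, in the Bernoulli example of Beare and Kaji (2026b), integrals of the quantile process over intervals around the jump converge although the process does not.

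Theorem 1 shows that the hypothesis cannot be relaxed if all partial areas are wanted. If $S_n(A)$ converges in distribution for every open $A$, even along just one common subsequence, then $R$ is absolutely continuous and the whole process converges in $L^1[0,1]$. Their necessity theorem therefore holds for the weak topology as well. The oscillation belongs to the estimation problem itself, because the minimax risk oscillates with the variance.

The scalar formulation extends to vectors. Let $X$ and $Y$ now take values in $\mathbb R^d$, and define
$$
\iota(y,x)=\big(\mathbb 1(y_j<x_j)\big)_{j\le d},\qquad \Gamma(x)=\mathbb E\,\iota(Y,x),\qquad \Gamma_n(x)=\frac1n\sum_{k=1}^n\iota(Y_k,x).
$$
Let $\mu$ be the law of $W=\Gamma(X)$ on $[0,1]^d$. A *score* is a Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$. Its parameter and normalized placement statistic are
$$
\theta_\varphi(P)=\mathbb E\varphi(W),\qquad T_n(\varphi)=\sqrt n\Big(\frac1n\sum_{i=1}^n\varphi(\Gamma_n(X_i))-\theta_\varphi(P)\Big).
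$$
When $d=1$ we have $\mathbb 1(\Gamma(x)<u)\le\mathbb 1(x\le Q(u))\le\mathbb 1(\Gamma(x)\le u)$, and likewise for $\Gamma_n$ and $Q_n$. Hence $\mu=\mu_a+\mu_s$ on $(0,1)$, and
$$
S_n(A)=T_n(\varphi_A),\qquad\text{where }\varphi_A(w)=\lambda\big(A\cap(w,\infty)\big).\tag{1}
$$

By randomizing independently at atoms, we may write $Y_j=Q_j(V_j)$, where $Q_j$ is the quantile function of the $j$th coordinate of $Y$ and $V$ has uniform margins. We do the same for every observation. For each fixed $x$,
$$\iota(Y,x)=\iota(V,\Gamma(x))\quad\text{a.s.}\tag{2}$$
Call a nonempty set $S$ of coordinates *free at* $w\in[0,1]^d$ if $0<w_j<1$ for all $j\in S$, and no two of the events $\{V_j<w_j\}$, $j\in S$, are a.s. equal or a.s. complementary.

**Property A.** *For every nonempty $S\subseteq\{1,\dots,d\}$ and every Lebesgue null Borel set $N\subset\mathbb R^S$,*
$$\mu\{w:\ S\text{ is free at }w\text{ and }w_S\in N\}=0.$$

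By (2), this does not depend on the choice of $V$. For $d=1$ it says that $R$ is absolutely continuous.

**Theorem 2.** *Let $d\ge1$. Then $T_n(\varphi)$ converges in distribution for every score $\varphi$ if and only if Property A holds. In that case all the limits are centered normal, possibly degenerate.*

Theorem 4 below describes the failure: when Property A does not hold, the efficient variances of a single score fill an interval.

Taking $Y=X$ with continuous margins gives rank statistics. Here $W=V$ is distributed according to the copula $C$, and $n\Gamma_n(X_i)$ is the rank vector of $X_i$ with one subtracted from each entry. Using ranks divided by $n$ or $n+1$ instead changes $T_n(\varphi)$ by $O(n^{-1/2})$. The events $\{V_i<u\}$ and $\{V_j<v\}$ are a.s. equal exactly when $u=v=C_{ij}(u,v)$. They are a.s. complementary exactly when $u+v=1$ and $C_{ij}(u,v)=0$. This gives the following.

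**Corollary 1.** *Let $Y=X$ have continuous margins and copula $C$.*

*(a) If $d=2$, then $T_n(\varphi)$ converges in distribution for every score if and only if the singular part of $C$ is carried by*
$$\{(u,u):C(u,u)=u\}\cup\{(u,1-u):C(u,1-u)=0\}.$$

*(b) If $d\ge2$ and all bivariate margins satisfy $C_{ij}(u,u)<u$ and $C_{ij}(u,1-u)>0$ on $(0,1)$, then $T_n(\varphi)$ converges in distribution for every score if and only if $C$ has a density.*

For example, convergence fails for some score under every Marshall–Olkin copula with parameters in $(0,1)$. It also fails under the uniform law on the sphere inscribed in $[0,1]^3$, which is a copula. Every one-dimensional projection of that law has a density, so Theorem 2 does not reduce to Theorem 1 by projection.

The earlier results known to us for these statistics give sufficient conditions. Placement statistics were studied by Orban and Wolfe (1982). For the related $L$-statistics, Stigler (1974) requires the weight to be continuous almost everywhere with respect to the quantile measure. Hájek (1968) needs no condition like ours, but he uses pooled univariate ranks, and each sample's law is absolutely continuous with respect to the pooled law. Multivariate results use product scores (Ruymgaart, Shorack and van Zwet, 1972), or smoothness of the score or copula (Berghaus, Bücher and Volgushev, 2017; Radulović, Wegkamp and Zhao, 2017).

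Several ideas are borrowed. The deterministic prototype of Theorem 1 is Dieudonné's (1951) theorem on measures that converge on every open set. Our alternating constructions follow those used for nondifferentiable functions by Zahorski (1946) and Alberti and Marchese (2016). The link between estimation and differentiability is that of van der Vaart (1991). For $d\ge2$ we rely on the theorem by which De Philippis and Rindler (2016) proved the converse of Rademacher's theorem. An input of this strength is needed: with $Y$ uniform on the cube, Theorem 2 and Lemmas 2 and 3 imply that converse.

The results have two limits. The bad score depends on $P$, and Remark 1 shows that it must. Also, we consider only the normalization $\sqrt n$, and do not claim that studentized statistics fail to converge.

Sections 2 and 3 prove the two halves of Theorem 2. Section 4 proves Theorem 1.

## 2. Sufficiency of Property A

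We write $\|\cdot\|_p$ for $L^p$ norms of random variables, $\|\cdot\|_\infty$ for the supremum norm, and $c_d$ for constants depending only on $d$. For a function $Z$ of one observation, let $\mathbb G_nZ=n^{-1/2}\sum_{i\le n}(Z_i-\mathbb EZ)$. For bounded Borel $g:[0,1]^d\to\mathbb R^d$, define
$$
J(g)=\int g(w)\cdot\big(\iota(V,w)-w\big)\,d\mu(w),\qquad I(\varphi,g)=\varphi(W)-\mathbb E\varphi(W)+J(g).
$$
By (2) and Fubini's theorem, these are a.s. equal to bounded centered functions of $(X,Y)$. Moreover $|J(g)|\le\sqrt d\int|g|\,d\mu$.

**Theorem 3 (Sufficiency).** *If Property A holds, then for every score $\varphi$ there is a bounded Borel $g$ such that $\|I(\varphi,g)\|_2^2$ is the efficient variance of $\theta_\varphi$ along $\mathbb N$.*

The proof uses three lemmas, none of which assumes Property A. Put $\gamma_n(w)=\mathbb G_n\iota(V,w)$, so that $\|\gamma_n(w)\|_4\le c_d$. For a measure $\nu\le\mu$, let
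$$
D_n(\varphi,\nu)=\sqrt n\int\big\{\varphi(w+n^{-1/2}\gamma_n(w))-\varphi(w)\big\}\,d\nu(w).
$$

**Lemma 1.** *For every score and every $n\ge2$, we have $\|T_n(\varphi)\|_4\le c_d\operatorname{Lip}(\varphi)$ and*
$$\|T_n(\varphi)-\mathbb G_n\varphi(W)-D_n(\varphi,\mu)\|_2\le c_d\operatorname{Lip}(\varphi)\,n^{-1/4}.$$

*Proof.* Assume $\operatorname{Lip}(\varphi)\le1$, and let $\Delta(x)=\sqrt n\{\varphi(\Gamma_n(x))-\varphi(\Gamma(x))\}$. Then
$$T_n(\varphi)=\mathbb G_n\varphi(W)+\frac1n\sum_i\Delta(X_i),\qquad \int\Delta\,dF=D_n(\varphi,\mu)\ \text{ a.s.}$$
Define $\Delta'$ in the same way as $\Delta$, with the observations $Y_1,Y_2$ replaced by independent copies. Then $\|\Delta-\Delta'\|_\infty\le2\sqrt{d/n}$, and $\Delta'$ is independent of $(X_1,X_2)$. It follows that $\|\Delta'(X_1)\|_4$ and $\|\Delta(X_1)\|_4$ are at most $c_d$, which gives the first bound.

Let $\eta_i=\Delta(X_i)-\int\Delta\,dF$, and define $\eta_i'$ from $\Delta'$ likewise. Given $\Delta'$, the variables $\eta_1'$ and $\eta_2'$ are independent and centered. Therefore $|\mathbb E\eta_1\eta_2|\le c_dn^{-1/2}$. Exchangeability gives $\mathbb E(n^{-1}\sum_i\eta_i)^2\le c_dn^{-1/2}$, which is the second bound. ∎

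For a bounded centered function $I$ of $(X,Y)$ and $n>M^2$, define
$$
e_n(\varphi,I,M)=\|T_n(\varphi)-\mathbb G_nI\|_2+\sup_{|\ell|\le M}\big|\sqrt n\{\theta_\varphi(P_{n,\ell})-\theta_\varphi(P)\}-\mathbb E\ell I\big|.
$$
This quantity is nondecreasing in $M$, and the definitions give
$$
e_n(\varphi,I,M)\le e_n(\tilde\varphi,\tilde I,M)+4\sqrt n\,\|\varphi-\tilde\varphi\|_\infty+(1+M)\|I-\tilde I\|_2.\tag{3}
$$

Let $L(w)$ be the affine hull of the support of $\iota(V,w)$. It contains $w=\mathbb E\iota(V,w)$. The map $L$ takes finitely many values. It is Borel because $\mathbb P(\iota(V,w)=z)$ is continuous in $w$ for each $z\in\{0,1\}^d$.

**Lemma 2.** *Let $\nu\le\mu$ and let $g$ be bounded and Borel. Suppose that, for $\nu$-a.e. $w$, the score $\varphi$ satisfies*
$$\varphi(z)-\varphi(w)-g(w)\cdot(z-w)=o(|z-w|)\quad\text{as }z\to w\text{ in }L(w).\tag{4}$$
*Then $\|D_n(\varphi,\nu)-\int g\cdot\gamma_n\,d\nu\|_2\to0$. If $\nu=\mu$, then $e_n(\varphi,I(\varphi,g),M)\to0$ for every $M$.*

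*Proof.* Divide the absolute value of the left side of (4) by $|z-w|$, and let $\omega(w,r)$ be the supremum of this ratio over $z\in L(w)$ with $0<|z-w|\le r$. An empty supremum is zero. The function $\omega$ is bounded, and $\omega(w,r)\to0$ as $r\to0$ for $\nu$-a.e. $w$.

The average $w+n^{-1/2}\gamma_n(w)$ lies in $L(w)$ a.s. By Minkowski's inequality, the norm in the first assertion is therefore at most
$$\int\big\|\,|\gamma_n(w)|\,\omega(w,n^{-1/2}|\gamma_n(w)|)\big\|_2\,d\nu(w).$$
This tends to zero by the fourth moment bound on $\gamma_n(w)$ and dominated convergence. When $\nu=\mu$, Lemma 1 then shows that the first term of $e_n$ tends to zero.

Under $P_{n,\ell}$, the map $\Gamma$ becomes $\Gamma+n^{-1/2}b$, where $b(x)=\mathbb E[\ell\,\iota(Y,x)]$ and $|b|\le M\sqrt d$. Its value at $x$ lies in $L(\Gamma(x))$ because $P_{n,\ell}\ll P$. Thus
$$\theta_\varphi(P_{n,\ell})=\mathbb E\big[(1+n^{-1/2}\ell)\,\varphi(W+n^{-1/2}b(X))\big].$$
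Using $\mathbb E\,\omega(W,M\sqrt{d/n})\to0$, we obtain, uniformly in $|\ell|\le M$,
$$\sqrt n\{\theta_\varphi(P_{n,\ell})-\theta_\varphi(P)\}=\mathbb E[\ell\varphi(W)]+\mathbb E[g(W)\cdot b(X)]+o(1).$$
By Fubini's theorem and $\mathbb E\ell=0$, the two expectations sum to $\mathbb E[\ell I(\varphi,g)]$. ∎

**Lemma 3.** *If $e_n(\varphi,I,M)\to0$ along $\mathcal N$ for every $M$, then $s^2=\|I\|_2^2$ is the efficient variance of $\theta_\varphi$ along $\mathcal N$, and $\operatorname{Var}T_n(\varphi)\to s^2$ along $\mathcal N$.*

*Proof.* Convergence in distribution and of the variance follow from $\|T_n(\varphi)-\mathbb G_nI\|_2\to0$ and the central limit theorem.

By the fourth moment bound in Lemma 1, $T_n(\varphi)-\mathbb G_nI$ also tends to zero in $L^3$. The likelihood ratio of $P_{n,\ell}^n$ to $P^n$ has third moment at most $(1+4M^2/n)^n\le e^{4M^2}$. By Hölder's inequality, the difference tends to zero in mean square under $P_{n,\ell}$, uniformly in $|\ell|\le M$. Under that law, $\mathbb G_nI$ has mean $\mathbb E\ell I$ and variance $s^2+o(1)$. The plug-in estimator therefore shows that $\limsup_n r_n(M)\le s^2$.

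For the lower bound assume $s>0$, and take $\ell=tI$ with $|t|\le T=M/\|I\|_\infty$. Uniformly in $t$, the Fisher information of the sample about $t$ is $\mathbb E[I^2/(1+tI/\sqrt n)]=s^2+o(1)$, and
$$\sqrt n\{\theta_\varphi(P_{n,tI})-\theta_\varphi(P)\}=ts^2+o(1).$$
We apply the van Trees inequality (Gill and Levit, 1995) with prior density $T^{-1}\cos^2(\pi t/2T)$. It shows that every estimator of $t$ has maximal mean squared error at least $1/(s^2+\pi^2/T^2+o(1))$. Hence $\liminf_n r_n(M)\ge s^4/(s^2+\pi^2/T^2)$, which tends to $s^2$ as $M\to\infty$. ∎

*Proof of Theorem 3.* Partition $[0,1]^d$ into finitely many Borel cells according to which coordinates of $w$ equal $0$, which equal $1$, and which pairs of events $\{V_j<w_j\}$ are a.s. equal or a.s. complementary. On a cell with no free set, $L(w)=\{w\}$ and (4) is vacuous.

On any other cell, choose a maximal free set $S$. Each coordinate of $z=\iota(V,w)$ is then a.s. equal to $0$, $1$, $z_j$ or $1-z_j$ for some $j\in S$, by a rule that is constant on the cell. These equations define an affine space $\Pi\supseteq L(w)$ that projects bijectively onto $\mathbb R^S$. By Rademacher's theorem, $\varphi|_\Pi$ is differentiable outside a Borel set whose projection is null. Property A says that this set meets the cell in a $\mu$-null set.

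On each cell let $g$ be the gradient of $\varphi|_\Pi$ where it exists, and zero elsewhere. Then (4) holds $\mu$-a.e., and Lemmas 2 and 3 apply. ∎

**Remark 1.** No countable family of scores can replace the class of all scores in Theorem 2. Its members are simultaneously differentiable on a set $Z$ of full Lebesgue measure. By Fubini's theorem, almost every translate modulo one of a given law on $[0,1)^d$ is carried by $Z$. For $d=1$, take $Y$ uniform and let $X$ follow such a translate of the Cantor law. For $d\ge2$, let $X=Y$ follow such a translate of the equal mixture of the independence and comonotone copulas. Property A fails in both cases, yet Lemmas 2 and 3 give a normal limit for every score in the family.

## 3. Necessity of Property A

**Theorem 4 (Necessity).** *Suppose that Property A fails. There is $s_0>0$, depending only on $P$, with the following property. For every $\epsilon\in(0,s_0)$ and every infinite $\mathcal N\subseteq\mathbb N$, there is a score $\varphi$ such that*

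*(i) $\operatorname{Lip}(\varphi)\le1$, and $\varphi$ is infinitely differentiable outside a compact Lebesgue null set;*

*(ii) for each $s\in[\epsilon,s_0]$, the efficient variance of $\theta_\varphi$ along some subsequence of $\mathcal N$ is $s^2$.*

*Moreover, the scores for which $T_n(\varphi)$ does not converge in distribution form an open dense set in the Lipschitz seminorm.*

The first step is to find a part of $\mu$ that is singular within the space $L(w)$ in which the placements fluctuate. This needs an argument, because $L(w)$ can be cut down by linear relations among three or more indicators, whereas Property A mentions only pairs. Write $\lambda_L$ for Lebesgue measure on an affine space $L$.

**Lemma 4.** *If Property A fails, there are an affine space $L$ of positive dimension and a Borel set $D\subseteq\{w:L(w)=L\}$ with $\mu(D)>0$ and $\lambda_L(D)=0$.*

*Proof.* Take $S$ and $N$ violating Property A. For some $L$, the set
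$$D=\{w:\ S\text{ is free at }w,\ w_S\in N,\ L(w)=L\}\subseteq L$$
has positive $\mu$-measure. Each coordinate in $S$ is nonconstant on $L$. Also, $L$ projects onto $\mathbb R^{\{i,j\}}$ for distinct $i,j\in S$. This is because two nondegenerate indicators that are neither equal nor complementary take at least three joint values.

Suppose that $\lambda_L(D)>0$. We show that $L$ then projects onto $\mathbb R^S$. Since $N$ is null, this forces $\lambda_L(D)=0$, a contradiction.

Fix $j\in S$. Let $D'$ consist of the points of $D$ that are density points of $D$ in $L$. Fubini's theorem gives two facts:

- Almost every value $v$ of $V$ satisfies $\iota(v,w)\in L$ for $\lambda_L$-a.e. $w\in D$.
- For a set of $t\in[0,1]$ of positive Lebesgue measure, the slice $D'\cap\{w_j=t\}$ has positive $(\dim L-1)$-dimensional measure. In dimension zero this means counting measure.

As $V_j$ is uniform, we can choose $v$ as in the first fact with $t=v_j$ as in the second. For $i\in S\setminus\{j\}$, the set $\{w_i=v_i\}$ is null in this slice. So some $w^0\in D'$ has $w^0_j=v_j$ and $w^0_i\ne v_i$ for all other $i\in S$.

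Because $w^0$ is a density point, there are $w',w''\in D$ arbitrarily close to it with $w'_j>v_j>w''_j$ and $\iota(v,w'),\iota(v,w'')\in L$. The vector $\iota(v,w')-\iota(v,w'')$ is parallel to $L$. When $w'$ and $w''$ are close enough to $w^0$, its projection on $\mathbb R^S$ is the $j$th unit vector. Since $j\in S$ was arbitrary, $L$ projects onto $\mathbb R^S$. ∎

We use the following result, stated here in terms of vector measures.

**Theorem (De Philippis and Rindler, 2016, Corollary 1.12).** *Let $\xi_1,\dots,\xi_k$ be finite $\mathbb R^k$-valued measures on $\mathbb R^k$ whose distributional divergences are finite measures. Let $\nu$ be a finite positive measure such that $\nu\ll|\xi_i|$ for every $i$, and such that the vectors $d\xi_i/d|\xi_i|$ span $\mathbb R^k$ at $\nu$-a.e. point. Then $\nu$ is absolutely continuous with respect to Lebesgue measure.*

The next lemma is a consequence of a known kind; compare Alberti, Bate and Marchese (2025). We include the derivation.

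**Lemma 5.** *Let $\nu\ne0$ be a finite singular measure on $\mathbb R^k$. There are $f_m\in C_c^\infty(\mathbb R^k)$ such that $\|f_m\|_\infty\to0$, $|\nabla f_m|\le1$, and $\nabla f_m$ converges in $L^2(\nu)$ to some $h\neq0$.*

*Proof.* Suppose first that $\int\nabla f_m\,d\nu\to0$ for every sequence with the first two properties. Fix $0<\epsilon<\nu(\mathbb R^k)/k$. Then there is a finite $c$ such that
$$\Big|\int\partial_if\,d\nu\Big|\le\epsilon\|\nabla f\|_\infty+c\|f\|_\infty\qquad\text{for all }f\in C_c^\infty,\ i\le k.$$
Indeed, counterexamples for $c=1,2,\dots$, scaled so that $\|\nabla f\|_\infty=1$, would contradict the supposition.

By the Hahn–Banach and Riesz theorems, there are vector measures $\beta_i$ of total variation at most $\epsilon$, and finite signed measures $\sigma_i$, such that
$$\int\partial_if\,d\nu=\int\nabla f\cdot d\beta_i+\int f\,d\sigma_i.$$
Thus $\xi_i=\mathbf e_i\nu-\beta_i$ has divergence $-\sigma_i$, where $\mathbf e_i$ is the $i$th unit vector.

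Let $b_i$ be the density of the $\nu$-absolutely continuous part of $\beta_i$. Since $\int\sum_i|b_i|\,d\nu\le k\epsilon<\nu(\mathbb R^k)$, there is a set $B$ with $\nu(B)>0$ on which $\sum_i|b_i|<1$ and $\xi_i=(\mathbf e_i-b_i)\nu$ for every $i$. The vectors $\mathbf e_i-b_i$ are linearly independent on $B$. The theorem above makes $\nu|_B$ absolutely continuous, which is a contradiction.

Hence some sequence with the first two properties has $\int\nabla f_m\,d\nu\not\to0$. A subsequence of its gradients converges weakly in $L^2(\nu)$ to some $h\ne0$. By Mazur's lemma, convex combinations of its tails converge strongly, and they retain the first two properties. ∎

*Proof of Theorem 4.*

*Step 1: a direction that affects the variance.* Take $L$ and $D$ from Lemma 4. Apply Lemma 5 to $\mu|_D$ in $L$, and compose each $f_m$ with the orthogonal projection onto $L$. Passing to a subsequence and using Egorov's theorem, we find a compact $K\subseteq D$ with $\mu(K)>0$ on which $\nabla f_m\to h$ uniformly and $h$ does not vanish. On $K$, the field $h$ is continuous, parallel to $L$, and bounded by one. The set $K$ is Lebesgue null in $\mathbb R^d$.

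The map $w\mapsto h(w)\cdot(\iota(V,w)-w)$ is continuous from $K$ into $L^2(\mathbb P)$. It is nowhere zero, because the support of $\iota(V,w)$ has affine hull $L$. Intersect $K$ with a small closed ball centered at a point of the support of $\mu|_K$. We may then assume that $J=J(h\mathbb 1_K)$ is nonzero in $L^2(\mathbb P)$. Put $s_0=\|J\|_2/10$.

*Step 2: construction of the score.* Fix $\delta\in(0,1)$. Let $a_0=0$, and let $(a_k)_{k\ge1}$ be a sequence in $[0,1]$ having every point of $[0,1]$ as a limit point. Put $\varphi_0=0$ and $n_0=1$. Choose an open $O_1\supset K$ with $\mu(O_1\setminus K)\le\delta$.

Given $O_k$ and $n_{k-1}$, take $\chi\in C_c^\infty(O_k)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. For large $m$, the function $\psi_k=\chi f_m$ satisfies
$$
|\nabla\psi_k|\le2,\qquad \sup_K|\nabla\psi_k-h|\le\delta2^{-k},\qquad \|\psi_k\|_\infty\le\delta2^{-k}n_{k-1}^{-1/2}.\tag{5}
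$$
Set $\varphi_k=\varphi_{k-1}+(a_k-a_{k-1})\psi_k$ and $I_k=I(\varphi_k,\nabla\varphi_k)$. Since $\varphi_k$ is smooth, Lemma 2 provides $n_k\in\mathcal N$ with $n_k>\max(n_{k-1},k^2)$ and
$$e_{n_k}(\varphi_k,I_k,k)\le1/k.\tag{6}$$
On $K$ we have
$$\nabla\varphi_k-a_kh=\sum_{i\le k}(a_i-a_{i-1})(\nabla\psi_i-h),\tag{7}$$
so $|\nabla\varphi_k|\le1+\delta$ there. Choose an open $O_{k+1}$ with $K\subset O_{k+1}\subset O_k$, lying within distance $1/k$ of $K$, on which $|\nabla\varphi_k|\le3$. This completes the induction.

For $i\le k$, on $O_i\setminus O_{i+1}$ we have
$$|\nabla\varphi_k|=|\nabla\varphi_i|\le|\nabla\varphi_{i-1}|+|\nabla\psi_i|\le5.$$
Also $|\nabla\varphi_k|\le3$ on $O_{k+1}$, and $\nabla\varphi_k=0$ outside $O_1$. Hence $\operatorname{Lip}(\varphi_k)\le5$. By (5), $\varphi_k$ converges uniformly to a score $\varphi$ with
$$\operatorname{Lip}(\varphi)\le5,\qquad\|\varphi\|_\infty\le\delta,\qquad\sqrt{n_k}\,\|\varphi-\varphi_k\|_\infty\le2^{-k}.\tag{8}$$
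Outside $K$ the defining sum is locally finite, so $\varphi$ is smooth there.

*Step 3: the subsequential limits.* By (5) and (7), the fields $\nabla\varphi_k-a_kh\mathbb 1_K$ converge pointwise and boundedly to a field $g$. It satisfies $|g|\le\delta$ on $K$, $|g|\le5$ on $O_1\setminus K$, and $g=0$ elsewhere. Therefore $I_k-a_kJ$ converges in $L^2$ to $I_*=I(\varphi,g)$, and $\|I_*\|_2\le7\sqrt d\,\delta$.

Given $a\in[0,1]$, take a subsequence along which $a_k\to a$. Along it, (3), (6) and (8) give $e_{n_k}(\varphi,I_*+aJ,M)\to0$ for every $M$. By Lemma 3, the score $\varphi/5$ has efficient variance $s(a)^2$ along these $n_k$, where
$$s(a)=\|I_*+aJ\|_2/5.$$
This function is continuous in $a$. For small $\delta$ it satisfies $s(0)\le\epsilon$ and $s(1)\ge s_0$. Thus $\varphi/5$ satisfies (i) and (ii).

*Step 4: openness and density.* By Lemma 1, $\sup_n\|T_n(\psi)-T_n(\tilde\psi)\|_4\le c_d\operatorname{Lip}(\psi-\tilde\psi)$. So the set of scores for which $T_n$ converges in distribution is closed. On that set $q_n(\psi)=\mathbb ET_n(\psi)^2$ converges, by uniform integrability. If the set had an interior point $\psi$, then for small $t>0$ the sequence
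$$2t^2q_n(\varphi)=q_n(\psi+t\varphi)+q_n(\psi-t\varphi)-2q_n(\psi)$$
would converge. This contradicts Step 3. ∎

Theorems 3 and 4 together prove Theorem 2.

## 4. Partial areas and the size of the oscillation

We return to $d=1$. The derivative of the score must now be minus an indicator, so we use nested intervals in place of Lemma 5. Note that
$$-\int\big(\mathbb 1(V<w)-w\big)\,d\nu(w)=\nu(0,V]-\mathbb E\,\nu(0,V]\tag{9}$$
for every finite measure $\nu$ on $(0,1)$. Atoms of $\mu$ at $0$ and $1$ contribute nothing to $J$ or $D_n$.

*Proof of Theorem 1(a).* Fix $\delta>0$ and a compact null set $K\subset(0,1)$ with $\mu_s((0,1)\setminus K)\le\delta$. We choose sets $O_k\supset K$ inductively. Each is a finite union of open subintervals of $(0,1)$ whose endpoints are not atoms of $\mu$. Start with $\lambda(O_1)\le\delta$ and $\mu(O_1\setminus K)\le\delta$.

Given $O_1,\dots,O_k$, let $A_k$ be the union of the sets $O_i\setminus\overline{O_{i+1}}$ over odd $i<k$, together with $O_k$ if $k$ is odd. The score $\varphi_{A_k}$ has derivative $-\mathbb 1_{A_k}$ at $\mu$-a.e. point. Put $I_k=I(\varphi_{A_k},-\mathbb 1_{A_k})$. By Lemma 2 there is $n_k\in\mathcal N$, larger than $k^2$ and than its predecessors, with $e_{n_k}(\varphi_{A_k},I_k,k)\le1/k$. Then choose $O_{k+1}$ within distance $1/k$ of $K$, such that
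$$\overline{O_{k+1}}\subset O_k,\qquad\lambda(O_{k+1})\le 1/(k\sqrt{n_k}).$$

Let $A=\bigcup_{i\text{ odd}}(O_i\setminus\overline{O_{i+1}})$. This set is open, with $\lambda(A)\le\delta$ and $\mu(A)\le\delta$. It differs from $A_k$ only within $\overline{O_{k+1}}$, so $\sqrt{n_k}\|\varphi_A-\varphi_{A_k}\|_\infty\le1/k$.

The indicators $\mathbb 1_{A_k}$ converge pointwise to $\mathbb 1_A$ along even $k$, and to $\mathbb 1_A+\mathbb 1_K$ along odd $k$. Accordingly $I_k$ converges in $L^2$ to
$$I_{\rm even}=I(\varphi_A,-\mathbb 1_A)\qquad\text{or}\qquad I_{\rm odd}=I_{\rm even}+J(-\mathbb 1_K).$$
By (9),
$$\|I_{\rm even}\|_2\le2\delta,\qquad\big\|I_{\rm odd}-\{R_s(V)-\mathbb ER_s(V)\}\big\|_2\le3\delta.\tag{10}$$
By (1), (3) and Lemma 3, the efficient variances along the two subsequences are $\|I_{\rm even}\|_2^2$ and $\|I_{\rm odd}\|_2^2$. They are also the limits of $\operatorname{Var}S_{n_k}(A)$. Taking $\delta$ small proves the assertion. ∎

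*Proof of Theorem 1(b).* Let $A$ be any Borel set, and put $R_A(u)=\mu_a(A\cap(0,u])$. The score $\varphi_A$ has derivative $-\mathbb 1_A$ at $\mu_a$-a.e. point. Lemmas 1 and 2 and (9) give
$$
S_n(A)=\mathbb G_n\varphi_A(W)+\mathbb G_nR_A(V)+D_n(\varphi_A,\mu_s)+o(1)\quad\text{in }L^2.\tag{11}
$$
If one observation $V_i$ is raised from $v$ to $v'$, then $D_n(\varphi_A,\mu_s)$ increases by an amount between $0$ and $n^{-1/2}\{R_s(v')-R_s(v)\}$.

We use two standard facts (Boucheron, Lugosi and Massart, 2013):

- By the Efron–Stein inequality, a function of $V_1,\dots,V_n$ that changes by at most $n^{-1/2}|H(v')-H(v)|$ under each such replacement has variance at most $\operatorname{Var}H(U)$.
- By Harris's inequality, bounded nondecreasing functions of independent variables are nonnegatively correlated.

The first fact gives $\operatorname{Var}D_n(\varphi_A,\mu_s)\le\tau^2$, and so
$$\limsup_n\sqrt{\operatorname{Var}S_n(A)}\le\lambda(A)+\mu_a(A)+\tau.$$
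Here $\mu_a(A)\to0$ uniformly as $\lambda(A)\to0$. Together with the construction in part (a), this proves the first formula.

Now let $X$ and $Y$ be independent, so that the first term of (11) is independent of the next two. The two facts give
$$
\operatorname{Var}R_A(U)\le\operatorname{Var}\big\{\mathbb G_nR_A(V)+D_n(\varphi_A,\mu_s)\big\}\le\operatorname{Var}\{R_A(U)+R_s(U)\}.
$$
Since $R_a-R_A$ and $R_s$ are nondecreasing, it follows that
$$
\operatorname{osc}(A)\le\tau^2+2\operatorname{Cov}(R_A(U),R_s(U))\le\tau^2+2\operatorname{Cov}(R_a(U),R_s(U)).
$$
The right side equals $\operatorname{Var}R(U)-\operatorname{Var}R_a(U)$.

For the reverse inequality, take $A$ from part (a) and consider its complement. Lemma 2, applied to the score $1-w$, shows that $S_n((0,1))-\mathbb G_n\{R(V)-W\}\to0$ in $L^2$. By (10), the variance of $S_{n_k}((0,1)\setminus A)$ converges to
$$\operatorname{Var}W+\operatorname{Var}R(U)+O(\delta)\quad\text{along even }k,$$
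and to
$$\operatorname{Var}W+\operatorname{Var}R_a(U)+O(\delta)\quad\text{along odd }k.$$
Letting $\delta\downarrow0$ proves the second formula. ∎
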